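\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\cost}{\mathsf{c}}

\title[Optimal exponents for the correction of marginals]{Optimal exponents for the correction of marginals of real wave-functions and regular transport plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that the marginals of a wave-function or of a transport plan with $N\ge2$ particles are perturbed by $\delta$ in the natural Sobolev distance. We show that a real bosonic or fermionic wave-function of class $H^s$, $1<s<2$, can be given the new density by a complex correction of size $\delta^{1-1/s}$ in $H^1$, and that this rate is optimal. For $s=2$ we obtain $\sqrt{\delta\log(1/\delta)}$, or $\sqrt\delta$ if the density is $W^{1,4}$-regular; the rate $\sqrt\delta$ cannot be improved even for smooth wave-functions. For $W^{1,p}$-regular plans the Sobolev size of the correction admits no rate. However, for every $p>1$ and on sufficiently large bounded sets, the worst-case increase of energy is exactly of order $1/\log^2(1/\delta)$.
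\end{abstract}

\maketitle

\section{Introduction}

Fix $N\ge2$ and $d\ge1$. In multi-marginal Optimal Transport one minimizes over the set $\Pi(\rho_1,\dots,\rho_N)$ of probabilities on $(\R^d)^N$ with prescribed marginals. In Density Functional Theory the competitors must also have finite kinetic energy, which leads to the following class, studied by U.~Bindini in \cite{B}.

\begin{mydef}
Let $p\ge1$. A probability density $\mu$ on $\R^m$ is \emph{$W^{1,p}$-regular}, written $\mu\in\prob^{1,p}(\R^m)$, if $\mu^{1/p}\in W^{1,p}(\R^m)$. The energy and the distance on this class are
\[
\E^{1,p}(\mu)=\int|\nabla\mu^{1/p}|^p,\qquad d^{1,p}(\mu,\nu)=\|\mu^{1/p}-\nu^{1/p}\|_{W^{1,p}}.
\]
\end{mydef}

Bindini constructs operators $\Theta^\eps$ which regularize a plan with regular marginals without changing them. He proves that $\Theta^\eps[\mu]$ varies continuously in $d^{1,p}$ when $\mu$ varies weakly and its marginals vary in $d^{1,p}$ \cite[Theorem 5.1]{B}, and that $\Theta^\eps[\mu]\to\mu$ in $d^{1,p}$ if $\mu$ is regular and $p>1$ \cite[Theorem 7.6]{B}. The announced purpose of the first result is a question of E.~H.~Lieb \cite[Question 2]{L}: is the map from wave-functions to densities open in $H^1$? Both results are qualitative. To see how far they can be made quantitative, by any construction, we study the following

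\medskip
\textbf{Problem:} \textit{Let the marginals of a regular plan, or of a wave-function, be moved by $\delta$ in the distance $d^{1,p}$. Find a nearby plan, or wave-function, with the new marginals, and determine in terms of $\delta$:
\begin{enumerate}[(i)]
\item its least Sobolev distance from the original one;
\item the least increase of energy.
\end{enumerate}}
\medskip

C.~Cotar, G.~Friesecke and C.~Kl\"uppelberg \cite{CFK1,CFK2} gave a correction which is Lipschitz in $L^1$ and preserves the $W^{1,2}$-regularity of strongly positive plans. Using $\Theta^\eps$, Bindini and L.~De Pascale \cite{BDP} proved that Lieb's map is open at every real spinless bosonic wave-function, the corrections being complex-valued. They obtain the rate $\sqrt\delta$ in $L^2$ for non-negative wave-functions, but their $H^1$ convergence comes from a diagonal argument and has no rate. We are not aware of published rates for (i) or (ii).

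In Section \ref{s:wave} we treat (i) for real wave-functions, fermionic as well as bosonic, again with complex corrections. If $\Omega_\psi(\delta)$ denotes the modulus of openness at $\psi$, defined in \eqref{Omega}, Theorem \ref{t:wave} gives
\[
\Omega_\psi(\delta)\lesssim
\begin{cases}
\delta^{1-1/s}&\text{if }\psi\in H^s,\ 1<s<2,\\
\sqrt{\delta\log(1/\delta)}&\text{if }\psi\in H^2,\\
\sqrt\delta&\text{if $\psi\in H^2$ has density in }\prob^{1,4}.
\end{cases}
\]
The second line covers all real eigenfunctions of atoms and molecules, which belong to $H^2$ by \cite{K}. The examples of Section \ref{s:examples} show that the first and third lines are optimal, and that no amount of smoothness gives more than $\sqrt\delta$ in general. They also show that there is no rate for a general $\psi\in H^1$, nor for a general plan in $\prob^{1,p}$.

Question (ii), in contrast, has an answer with no additional regularity. For every $p>1$, a plan of bounded energy can be corrected, with a small change in $L^1$, at an energy cost
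\[
O\big(1/\log^{2}(1/\delta)\big)
\]
(Theorem \ref{t:energy}). This order is optimal for every $p>1$, $d\ge1$ and $N\ge2$ (Theorem \ref{t:neck}), whereas for $p=1$ the cost is $O(\delta)$. Consequently, a marginal-preserving operator which is uniformly accurate to within $\eps$, in energy and on one test function, can satisfy a H\"older version of \cite[Theorem 5.1]{B} only with a constant exponentially large in $\eps^{-1/2}$ (Corollary \ref{c:smoothing}).

Our corrections keep part of the mass and recouple the rest, as in \cite{CFK1,CFK2,BDP}. The use of Harriman--Lieb determinants to restore a fermionic density appears in \cite{CFK2}. Section \ref{s:energy} combines the classical logarithmic cut-off with an $L^p$ version of the IMS localization formula \cite{CFKS}. We do not treat openness at genuinely complex wave-functions, and we do not know whether the logarithm in the $H^2$ bound is necessary.

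\section{Notation and preliminary results}

We write $X=(x_1,\dots,x_N)$, and $x^1$ for the first Cartesian coordinate of $x\in\R^d$. Integration in all the variables but $x_1$ is denoted by $\de\hat X_1$. As in \cite{B}, gradients in $W^{1,p}$ are measured with the $\ell^p$ norm. We abbreviate $\E=\E^{1,p}$, also for densities of arbitrary finite mass, and we write $\E=\sum_j\E_j$, where $\E_j$ contains the derivatives in $x_j$. The norm of $H^s$ is given by the Fourier weight $(1+|\xi|^2)^{s/2}$.

We freely use two standard facts: the gradient of a Sobolev function vanishes a.e.\ on its zero set, and the chain rule holds for positively $1$-homogeneous functions which are $C^1$ away from the origin. The first part of the next lemma is the Hoffmann-Ostenhof inequality \cite{HO}; see also \cite[Lemma 3.1]{B}.

\begin{lemma}\label{l:basic}
Let $Z$ be a $\sigma$-finite measure space, let $U,\nabla_xU\in L^p(\R^m\times Z)$, and put $f(x)=\|U(x,\cdot)\|_{L^p(Z)}$.
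\begin{enumerate}[(i)]
\item $f\in W^{1,p}(\R^m)$, and $|\partial_if|^p\le\int_Z|\partial_iU|^p$ for every $i$.
\item Let $h\in W^{1,p}(\R^m)$ with $0\le h\le f$, and let $\chi=h/f$. Then
\[
\nabla_x(\chi U)=\chi\nabla_xU+\frac Uf(\nabla h-\chi\nabla f)\in L^p,
\]
where the quotients are set to zero on $\{f=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take difference quotients in $|f(x)-f(x')|\le\|U(x,\cdot)-U(x',\cdot)\|_p$. For (ii), differentiate $hU/(f+\eta)$ and let $\eta\to0$. The derivatives are dominated by $|\nabla_xU|+(|U|/f)(|\nabla h|+|\nabla f|)$, which is in $L^p$.
\end{proof}

By (i), integrating out some variables does not increase the energy in the remaining ones. Taking for $Z$ two points, we also get
\begin{equation}\label{subadd}
\E_j(\nu+\nu')\le\E_j(\nu)+\E_j(\nu').
\end{equation}

\subsection{Wave-functions}
Fix a number $q\ge1$ of spin states and one of the two statistics. Let $\W$ be the set of $\psi\in H^1((\R^d\times\{1,\dots,q\})^N;\mathbb C)$ with $\|\psi\|_2=1$ which are symmetric (bosons), respectively antisymmetric (fermions). Integrals include the sum over all spins. The density of $\psi$ is $\rho[\psi]=\int|\psi|^2\de\hat X_1\in\prob^{1,2}(\R^d)$. We set
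\begin{equation}\label{Omega}
\Omega_\psi(\delta)=\sup_{d^{1,2}(\tilde\rho,\rho[\psi])\le\delta}\ \inf\big\{\|\tilde\psi-\psi\|_{H^1}:\tilde\psi\in\W,\ \rho[\tilde\psi]=\tilde\rho\big\}.
\end{equation}
Thus Lieb's map is open at $\psi$ exactly when $\Omega_\psi(\delta)\to0$ as $\delta\to0$.

We need a real version of the construction of Harriman \cite{H} and Lieb \cite{L}.

\begin{lemma}\label{l:harriman}
Let $r\ge0$ with $\sqrt r\in H^1(\R^d)$. There is a real function $\varphi$ with the prescribed symmetry such that $\int\varphi^2\de\hat X_1=r$ and $\|\varphi\|_{H^1}\le C(N)\|\sqrt r\|_{H^1}$.
\end{lemma}

\begin{proof}
By homogeneity assume $\int r=1$. We put all the particles in the same spin state. For bosons take $\prod_j\sqrt{r(x_j)}$. For fermions let $r_1$ be the marginal of $r$ in $x^1$, and $\theta(x)=2\pi\int_{-\infty}^{x^1}r_1$. Consider the $N$ orbitals
\[
\sqrt{2r}\cos n\theta,\quad\sqrt{2r}\sin n\theta\quad(1\le n\le N/2),\qquad\text{and $\sqrt r$ if $N$ is odd}.
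\]
They are orthonormal, because $\theta$ is uniformly distributed under $r$, and their squares add up to $Nr$. Their Slater determinant therefore has marginal $r$. The bound on its norm follows from
\[
\int r|\nabla\theta|^2=4\pi^2\int r_1^3\le4\pi^2\|r_1\|_\infty^2\le4\pi^2\|(\sqrt{r_1})'\|_2^2\le4\pi^2\|\nabla\sqrt r\|_2^2.\qedhere
\]
\end{proof}

\section{Correction of a real wave-function}\label{s:wave}

Throughout this section $p=2$, $\psi\in\W$ is real, and $d^{1,2}(\tilde\rho,\rho[\psi])\le\delta\le\frac12$. We put
\[
f=\sqrt{\rho[\psi]},\qquad\tilde f=\sqrt{\tilde\rho},\qquad g=\tilde f-f,\qquad y=\min\{1,|g|/f\},
\]
with $y=1$ on $\{f=0\}$. Note that $\int yf^2\le\int|g|f\le\delta$. We also use the following functions of $x_1$, which vanish a.e.\ on $\{f=0\}$:
\[
e=\int|\nabla_{x_1}\psi|^2\de\hat X_1,\qquad e_*=\int|\nabla_{x_2}\psi|^2\de\hat X_1,\qquad k=\int|\nabla\psi|^2\de\hat X_1.
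\]
By symmetry $k=e+(N-1)e_*$, and by Lemma \ref{l:basic} $|\nabla f|^2\le e$.

\begin{prop}\label{p:correction}
There is $\tilde\psi\in\W$ with $\rho[\tilde\psi]=\tilde\rho$ and $\|\tilde\psi-\psi\|_{H^1}^2\le C(N)R$, where
\[
R=\delta\|\psi\|_{H^1}^2+\int y|\nabla f|^2+\int y^2e+\int ye_*.
\]
\end{prop}

\begin{proof}
We first lower the density below $\tilde\rho$. Let
\[
h=(1-\delta)\min\{f,\tilde f\},\qquad\chi=h/f,\qquad G=\prod_{j\ge2}\chi(x_j),\qquad\psi_0=\chi(x_1)G\psi.
\]
Considering separately $\{g\ge0\}$ and $\{g<0\}$, we find
\begin{equation}\label{chi}
0\le1-\chi\le\delta+y,\qquad|\nabla h-\chi\nabla f|\le|\nabla g|+y|\nabla f|.
\end{equation}
By Lemma \ref{l:basic},
\[
\nabla_{x_1}(\psi_0-\psi)=(\chi(x_1)G-1)\nabla_{x_1}\psi+G\,\frac{\psi}{f(x_1)}\,(\nabla h-\chi\nabla f)(x_1).
\]
Since $1-\chi(x_1)G\le\sum_j(\delta+y(x_j))$, symmetry and \eqref{chi} give
\begin{equation}\label{psi0}
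\|\psi_0-\psi\|_{H^1}^2\le CR,\qquad1-\|\psi_0\|_2^2\le2N\int(\delta+y)f^2\le4N\delta.
\end{equation}

The missing density is $r=\tilde\rho-\int\psi_0^2\de\hat X_1=r_0+b^2$, where
\[
r_0=\int(1-G^2)\,(\chi(x_1)\psi)^2\de\hat X_1,\qquad b=(\tilde f^2-h^2)^{1/2}.
\]
The factor $1-G^2\le2\sum_{j\ge2}(\delta+y(x_j))$ does not depend on $x_1$. Hence, by Lemma \ref{l:basic},
\[
\|\nabla\sqrt{r_0}\|_2^2\le2\int(1-G^2)|\nabla_{x_1}\psi|^2+2\int|\nabla h-\chi\nabla f|^2\le CR.
\]
Since $h\le(1-\delta)\tilde f$, the chain rule shows that $b\in H^1$. On $\{g\le0\}$ we have $b=(2\delta-\delta^2)^{1/2}\tilde f$. On $\{g>0\}$ we have
\[
b^2\ge\tilde f(g+\delta f)\ge\delta\tilde f^2,\qquad b\nabla b=\tilde f\nabla g+\big(g+(2\delta-\delta^2)f\big)\nabla f.
\]
In both cases
\[
|\nabla b|^2\le2\delta^{-1}|\nabla g|^2+8(\delta+y)|\nabla f|^2,
\]
so that $\|\nabla b\|_2^2\le CR$. By \eqref{subadd} and \eqref{psi0}, $\|\sqrt r\|_{H^1}^2\le CR$.

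Take $\varphi$ from Lemma \ref{l:harriman} and set $\tilde\psi=\psi_0+i\varphi$. Both $\psi_0$ and $\varphi$ are real, so $|\tilde\psi|^2=\psi_0^2+\varphi^2$ and $\rho[\tilde\psi]=\tilde\rho$.
\end{proof}

To estimate $R$ we must control the kinetic energy on the set where the relative perturbation $y$ is large. This set has small mass, and it is a sublevel set of $f$ with an $H^1$ threshold. The second property allows an integration by parts.

\begin{lemma}\label{l:sublevel}
Let $1<s\le2$ and $M=\|\psi\|_{H^s}<\infty$. If $0\le t\in H^1(\R^d)$ and $\|t\|_{H^1}\le\eta$, then
\[
\int_{\{f\le t\}}k\le4M^2\eta^{2-2/s}.
\]
\end{lemma}

\begin{proof}
We have $M\ge1$ and $\int k\le M^2$, so we may assume $\eta\le1$. Let $\Phi=\min\{f,t\}/f$ and $V=\Phi(x_1)\psi$, so that $\|V\|_2\le\|t\|_2$. Set
\[
I=\int_{\{f\le t\}}k+\int_{\{f>t\}}\Phi\,(k-|\nabla f|^2);
\]
both integrands are non-negative. Lemma \ref{l:basic}(ii) and the identity $\int\psi\nabla_{x_1}\psi\de\hat X_1=f\nabla f$ give
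\begin{align*}
\int\nabla\psi\cdot\nabla V&=I+\int_{\{f>t\}}\nabla f\cdot\nabla t,\\
\int|\nabla V|^2&=\int_{\{f\le t\}}k+\int_{\{f>t\}}\big(\Phi^2(k-|\nabla f|^2)+|\nabla t|^2\big).
\end{align*}
By the second identity, $\|V\|_{H^1}^2\le J:=I+\eta^2$. By the first one and interpolation between $L^2$ and $H^1$,
\[
J\le M\|V\|_{H^{2-s}}+M\eta+\eta^2\le M\eta^{s-1}J^{1-s/2}+2M\eta.
\]
Therefore $J\le4M\eta$ or $J^{s/2}\le2M\eta^{s-1}$. In either case $J\le4M^2\eta^{2-2/s}$.
\end{proof}

\begin{thm}\label{t:wave}
Let $\psi\in\W$ be real. Then $\Omega_\psi(\delta)\to0$ as $\delta\to0$. Moreover, for $0<\delta\le\frac12$:
\begin{enumerate}[(i)]
\item if $\psi\in H^s$ with $1<s<2$, then $\Omega_\psi(\delta)\le C(N,s)\|\psi\|_{H^s}\,\delta^{1-1/s}$;
\item if $\psi\in H^2$, then $\Omega_\psi(\delta)\le C(N)\|\psi\|_{H^2}\sqrt{\delta\log(1/\delta)}$;
\item if $\psi\in H^2$ and $\rho[\psi]\in\prob^{1,4}(\R^d)$, then
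\[
\Omega_\psi(\delta)\le C(N,d)\big(\|\psi\|_{H^2}+\E^{1,4}(\rho[\psi])^{1/4}\big)\sqrt\delta.
\]
\end{enumerate}
\end{thm}

\begin{proof}
We apply Proposition \ref{p:correction}, noting that $R\le\delta\|\psi\|_{H^1}^2+2\int yk$. For every $A>0$ we have $\int yk\le A\delta+\int_{\{k>Af^2\}}k$. The last term does not depend on $\tilde\rho$ and tends to zero as $A\to\infty$. This proves the first assertion.

Lemma \ref{l:sublevel} with $t=|g|/\tau$ gives
\begin{equation}\label{weak}
\int_{\{y>\tau\}}k\le4M^2\min\big\{1,(\delta/\tau)^{2-2/s}\big\},\qquad0<\tau<1.
\end{equation}
The integral of the left-hand side over $\tau\in(0,1)$ is $\int yk$, and (i) and (ii) follow.

For (iii) we bound the three integrals in $R$ separately. Integrating \eqref{weak} against $2\tau\de\tau$ gives $\int y^2e\le8M^2\delta$. An integration by parts in $x_2$ gives $e_*\le f\,(\int|\Delta_{x_2}\psi|^2\de\hat X_1)^{1/2}$, whence $\int ye_*\le M\|g\|_2\le M\delta$. Finally $y|\nabla f|^2\le4|g||\nabla\sqrt f|^2$, whose integral is at most $C(d)\E^{1,4}(\rho[\psi])^{1/2}\delta$.
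\end{proof}

\section{Optimality of the exponents}\label{s:examples}

There are two obstructions. A perturbation of size $\delta$ may delete a component of mass of order $\delta^p$ which carries much energy. It may also force a mass of order $\delta$ into a region where $\psi$ vanishes.

\begin{thm}\label{t:examples}
Let $N\ge2$ and $d\ge1$, with either statistics and any number of spin states.
\begin{enumerate}[(i)]
\item Let $p\ge1$, and let $\vartheta>0$ satisfy $\vartheta(\delta)\to0$ as $\delta\to0$. There are a regular plan $\mu\in\Pi(\rho_1,\dots,\rho_N)$, numbers $\delta_n\to0$ and marginals with $d^{1,p}(\rho_j^n,\rho_j)\le\delta_n$, such that $d^{1,p}(\nu,\mu)\ge n\vartheta(\delta_n)$ for every regular $\nu\in\Pi(\rho_1^n,\dots,\rho_N^n)$.
\item Let $1\le s<2$, and let $0<\vartheta(\delta)=o(\delta^{1-1/s})$. There is a real $\psi\in\W\cap H^s$ with $\limsup_{\delta\to0}\Omega_\psi(\delta)/\vartheta(\delta)=\infty$.
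\item There are $c>0$ and a real $\psi\in\W\cap C_c^\infty$, with $\rho[\psi]\in\prob^{1,4}(\R^d)$, such that $\Omega_\psi(\delta)\ge c\sqrt\delta$ for all small $\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
We prove (i) and (ii) together, taking $s=1$ in (i) and $p=2$ in (ii). Let $\sigma$ be the probability density proportional to $\exp(-1/(1-|x|^2))$ on the Euclidean unit ball. All its positive powers are smooth. Since $\sigma$ is even, every marginal of
\[
\gamma_K(X)=\Big(1+\tfrac12\sin(Kx_1^1)\sin(Kx_2^1)\Big)\prod_j\sigma(x_j)
\]
equals $\sigma$. For large $K$, differentiation gives $cK\le\|\nabla\gamma_K^{1/p}\|_p\le CK$ and $\|\sqrt{\gamma_K}\|_{H^2}\le CK^2$, hence also $\|\sqrt{\gamma_K}\|_{H^s}\le CK^s$.

Choose unit balls $B_{n,j}\subset\R^d$, for $n\ge0$ and $1\le j\le N$, at mutual distance at least $1$. Let $\sigma_{n,j}$ be the translate of $\sigma$ to $B_{n,j}$, and let $\gamma^n$ be the translate of $\gamma_{K_n}$ to $\prod_jB_{n,j}$. Here $K_0=1$, and for $n\ge1$ we define $m_n$ and $K_n$ by
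\[
\delta_n=2\|\sigma^{1/p}\|_{W^{1,p}}\,m_n^{1/p},\qquad K_n=(2^{-n}/\delta_n)^{1/s}.
\]
We take $\delta_n\to0$ so fast that the $K_n$, $n\ge1$, are large and $m_0:=1-\sum_{n\ge1}m_n>0$. Put $\mu=\sum_{n\ge0}m_n\gamma^n$. Since $\sum m_n^{1/p}K_n^s<\infty$, the plan $\mu$ is regular, and $\sqrt\mu\in H^s$ in case (ii).

The marginals $\rho_j^n=\rho_j-m_n\sigma_{n,j}+m_n\sigma_{0,j}$ satisfy $d^{1,p}(\rho_j^n,\rho_j)\le\delta_n$. A regular plan $\nu$ with these marginals vanishes on $\prod_jB_{n,j}$, so that
\begin{equation}\label{lost}
d^{1,p}(\nu,\mu)\ge cm_n^{1/p}K_n=c'\,2^{-n/s}\delta_n^{1-1/s}\ge n\vartheta(\delta_n),
\end{equation}
provided each $\delta_n$ is small enough. This proves (i).

For (ii), let $\psi$ be the normalized symmetrization or antisymmetrization of $\sqrt\mu$, with all the spins equal. Its $N!$ terms have disjoint supports, so $\rho[\psi]=\frac1N\sum_j\rho_j$. The density $\frac1N\sum_j\rho_j^n$ is within $\delta_n$ of $\rho[\psi]$. Any wave-function with this density vanishes on $\prod_jB_{n,j}$ and on its permuted copies, and \eqref{lost} bounds its distance from $\psi$ from below.

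For (iii), define $\psi$ in the same way from $\mu=\prod_j\sigma_{0,j}(x_j)$. For small $\tau>0$, the density $\tilde\rho=\rho[\psi]+\tau(\sigma_{0,1}-\sigma_{0,2})$ is within $C\tau$ of $\rho[\psi]$. If $\rho[\tilde\psi]=\tilde\rho$, the expected number of particles in $B_{0,1}$ is $1+N\tau$. Hence $|\tilde\psi|^2$ gives mass at least $\tau$ to the configurations with two or more particles in $B_{0,1}$. There $\psi=0$, so $\|\tilde\psi-\psi\|_2\ge\sqrt\tau$.
\end{proof}

\section{Energy of the corrected plan}\label{s:energy}

We turn to question (ii) of the Problem. From now on $p>1$, $\delta$ is small, and
\[
\Lambda=\log(1/\delta).
\]
In this section the constants, and the required smallness of $\delta$, depend only on $p$. We remove mass gradually, over about $\Lambda$ dyadic values of the relative perturbation. The first-order errors of the part which is kept and of the part which is removed then cancel.

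\begin{lemma}\label{l:cutoff}
There are $C^1$ functions $\chi,\omega\colon\R\to[0,1]$ with $\chi^p+\omega^p=1$ and $\chi'\ge0$, such that $\chi=0$ on $(-\infty,\Lambda/4]$, $\omega^p=\delta^{1/8}$ on $[\Lambda/2,\infty)$, $|\chi'|+|\omega'|\le C/\Lambda$, and
\begin{equation}\label{ims}
(\chi+\chi')^p+|\omega+\omega'|^p\le1+C\Lambda^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
(\chi,\omega)=\frac{(\theta^2,(1-\theta)^2)}{(\theta^{2p}+(1-\theta)^{2p})^{1/p}}.
\]
Here $\theta$ is smooth, $0\le\theta'\le8/\Lambda$, $\theta=0$ on $(-\infty,\Lambda/4]$, and on $[\Lambda/2,\infty)$ it equals the constant in $(0,1)$ for which $\omega^p=\delta^{1/8}$. Each of the functions $a=\chi$ and $a=\omega$ satisfies $(a')^2\le Ca\Lambda^{-2}$. The remainder $|a+a'|^p-a^p-pa^{p-1}a'$ vanishes where $a=0$. Elsewhere it is at most $C(a')^2$ if $p\ge2$, and at most $Ca^{p-2}(a')^2$ if $p<2$. So it is always at most $C\Lambda^{-2}$. Since $\chi^{p-1}\chi'+\omega^{p-1}\omega'=0$, we obtain \eqref{ims}.
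\end{proof}

\begin{lemma}\label{l:split}
Let $f,\tilde f\ge0$ be such that $f^p,\tilde f^p\in\prob^{1,p}(\R^d)$, and suppose that $g=\tilde f-f$ satisfies $\|g\|_{W^{1,p}}\le\delta$. Evaluate $\chi,\omega$ and their derivatives at $z=\log(f/|g|)\in[-\infty,\infty]$, with $z=-\infty$ on $\{f=0\}$. Then $h=\chi f$ and $b=(\tilde f^p-h^p)^{1/p}$ are well defined non-negative functions in $W^{1,p}$, and
\begin{gather}
|\nabla h-(\chi+\chi')\nabla f|+|\nabla b-(\omega+\omega')\nabla f|\le C\big(\delta^{1/8}|\nabla f|+\delta^{-1/2}|\nabla g|\big),\label{split}\\
0<m:=\int\omega^pf^p=\int b^p\le2\delta^{1/8}.\label{mass}
\end{gather}
\end{lemma}

\begin{proof}
Where $z\le\Lambda/4$ we have $h=0$, $b=\tilde f$, $\omega=1$ and $\chi'=\omega'=0$. Where $z>\Lambda/4$, the ratio $t=g/f$ satisfies $|t|<\delta^{1/4}$, and
\[
b=fH(t,\omega),\qquad H(t,\omega)=\big((1+t)^p-1+\omega^p\big)^{1/p}.
\]
Since $\omega^p\ge\delta^{1/8}$, this is well defined, and
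\[
H=\omega\big(1+O(\delta^{1/8})\big),\qquad\partial_\omega H=1+O(\delta^{1/8}),\qquad|\partial_tH|\le C\delta^{-1/8}.
\]
Thus $h$ and $b$ are $1$-homogeneous functions of $(f,g)$, of class $C^1$ away from the origin, and they belong to $W^{1,p}$. Inequality \eqref{split} is clear where $z\le\Lambda/4$. Elsewhere it follows from
\begin{align*}
\nabla h&=\chi\nabla f+\chi'\,(\nabla f-t^{-1}\nabla g),\\
\nabla b&=H\nabla f+\partial_tH\,(\nabla g-t\nabla f)+\partial_\omega H\,\omega'\,(\nabla f-t^{-1}\nabla g),
\end{align*}
because the terms with $\chi'$ and $\omega'$ are present only if $|t|\ge\delta^{1/2}$.

The two integrals in \eqref{mass} both equal $1-\int h^p$. On $\{z<\Lambda/2\}$ we have $f\le\delta^{-1/2}|g|$, so $\delta^{1/8}\le m\le\delta^{1/8}+\delta^{p/2}$.
\end{proof}

\begin{thm}\label{t:energy}
For every $p>1$ there are $C,\delta_0>0$, depending only on $p$, with the following property. Let $\mu\in\Pi(\rho_1,\dots,\rho_N)$ be regular, and let $d^{1,p}(\tilde\rho_j,\rho_j)\le\delta\le\delta_0$ for all $j$. Then there is a regular $\tilde\mu\in\Pi(\tilde\rho_1,\dots,\tilde\rho_N)$ with
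\[
\|\tilde\mu-\mu\|_1\le4N\delta^{1/8},\qquad\E(\tilde\mu)\le\E(\mu)+C\,\frac{N+\E(\mu)}{\log^2(1/\delta)}.
\]
\end{thm}

\begin{proof}
We first change only $\rho_1$. Apply Lemma \ref{l:split} to $f=\rho_1^{1/p}$ and $\tilde f=\tilde\rho_1^{1/p}$, regard $\chi,\omega,b$ as functions of $x_1$, and set
\begin{equation}\label{step}
\hat\mu=\chi^p\mu+\frac1m\,b^p\otimes\nu,\qquad\nu=\int\omega^p\mu\de x_1.
\end{equation}
The first marginal of $\hat\mu$ is $h^p+b^p=\tilde\rho_1$. The joint law of $(x_2,\dots,x_N)$ is unchanged, and $\|\hat\mu-\mu\|_1\le2m$. Write $u=\mu^{1/p}$. By \eqref{subadd} and Lemma \ref{l:basic}(i), for $j\ge2$,
\begin{equation}\label{others}
\E_j(\hat\mu)\le\int(\chi^p+\omega^p)|\nabla_{x_j}u|^p=\E_j(\mu),
\end{equation}
while $\E_1(\hat\mu)\le\|\nabla_{x_1}(\chi u)\|_p^p+\|\nabla b\|_p^p$.

By Lemma \ref{l:basic}(ii) and \eqref{split}, the last two gradients are
\[
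\chi\nabla_{x_1}u+\chi'\,\frac uf\,\nabla f\qquad\text{and}\qquad(\omega+\omega')\nabla f,
\]
up to errors of $L^p$ norm at most $C\delta^{1/8}(1+\E_1(\mu)^{1/p})$. Let $e=\int|\nabla_{x_1}u|^p\de\hat X_1$, so that $|\nabla f|^p\le e$. By convexity,
\[
\int\Big|\chi\nabla_{x_1}u+\chi'\frac uf\nabla f\Big|^p\de\hat X_1\le(\chi+\chi')^{p-1}\big(\chi e+\chi'|\nabla f|^p\big)\le(\chi+\chi')^pe.
\]
Adding $|\omega+\omega'|^p|\nabla f|^p$ and using \eqref{ims}, we get at most $(1+C\Lambda^{-2})e$. Minkowski's inequality and $\delta^{1/8}\le C\Lambda^{-2}$ now yield
\[
\E_1(\hat\mu)\le\E_1(\mu)+C\Lambda^{-2}\big(1+\E_1(\mu)\big).
\]
Repeat the construction for the other marginals in turn. By \eqref{others}, $\E_j$ can increase only at the $j$-th step, and we conclude by summing over $j$.
\end{proof}

\begin{remark}
For $p=1$ the loss is linear. If $g\ne0$, use \eqref{step} with $\chi=\min\{f,\tilde f\}/f$, $\omega=1-\chi$ and $b=g_+$. Then
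\[
\nabla_{x_1}(\chi u)=\chi\nabla_{x_1}u+\frac uf\big((1-\chi)\nabla f-\nabla g_-\big),
\]
which gives $\E_1(\hat\mu)\le\E_1(\mu)+\|\nabla g\|_1$. Moreover $\|\hat\mu-\mu\|_1\le\|g\|_1$, and \eqref{others} still holds.
\end{remark}

\section{Optimality of the logarithm}\label{s:neck}

In our example the first marginal vanishes on a hyperplane, and its two halves are coupled with two different parts of the second marginal. The perturbation joins the halves by a neck of height $\delta$. A nearby plan must then switch from one coupling to the other across the neck. The next lemma bounds the energy of this switch from below.

\begin{lemma}\label{l:neck}
Let $p>1$, and let $a,v_+,v_-\in W^{1,p}(\R)$ be non-negative, with $v_+^p+v_-^p=a^p$. Assume that, on $[-1,1]$, the function $a$ is positive, $a|a'|^{p-1}\ge\lambda>0$ a.e., and $P=v_+^p/a^p$ has oscillation at least $\frac12$. Then
\[
\int_\R\big(|v_+'|^p+|v_-'|^p-|a'|^p\big)\ge c(p)\,\frac\lambda\ell,\qquad\text{where }\ell=1+\int_{-1}^1\frac{|a'|}a.
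\]
\end{lemma}

\begin{proof}
The integrand $J$ is non-negative by Lemma \ref{l:basic}(i). Let $D(\xi)=|\xi|^p-1-p(\xi-1)$. There is $c_0=c_0(p)>0$ such that, for $0\le\eps\le c_0$,
\[
D(\xi)\ge c_0\min\{|\xi-1|,|\xi-1|^2\}\ge\eps|\xi-1|-\eps^2/c_0.
\]
At a.e.\ point of $(-1,1)$ where $0<P<1$, put $\xi_\pm=av_\pm'/(a'v_\pm)$. Then
\[
P\xi_++(1-P)\xi_-=1,\qquad P'=pP(\xi_+-1)a'/a,
\]
and $J=|a'|^p\big(PD(\xi_+)+(1-P)D(\xi_-)\big)$. Dropping the second term, we get
\[
J\ge\frac\eps p\,a|a'|^{p-1}|P'|-\frac{\eps^2}{c_0}|a'|^p.
\]
This also holds a.e.\ where $P\in\{0,1\}$, since $P'=0$ a.e.\ there. Given $0<\tau\le c_0$, choose pointwise $\eps=\tau\lambda/(a|a'|^{p-1})\le\tau$. Then $\eps^2|a'|^p\le\tau^2\lambda|a'|/a$, and so
\[
\int J\ge\frac{\tau\lambda}{2p}-\frac{\tau^2\lambda\ell}{c_0}.
\]
It remains to take $\tau=c_0/(4p\ell)$.
\end{proof}

In the following theorem, closeness to $\mu$ is required only for the single bounded continuous test function
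\[
\cost(X)=\min\{1,(x_1^1x_2^1)_-\}\ge0,
\]
and only up to a fixed tolerance.

\begin{thm}\label{t:neck}
Let $p>1$, $d\ge1$ and $N\ge2$.
\begin{enumerate}[(i)]
\item There are $M,\kappa>0$ such that, for every small $\delta$, there exist a regular $\mu\in\Pi(\rho_1,\dots,\rho_N)$ with $\E(\mu)\le M$ and $\int\cost\de\mu=0$, and a marginal $\tilde\rho_1$ with $d^{1,p}(\tilde\rho_1,\rho_1)\le\delta$, with the following property. Every regular $\nu\in\Pi(\tilde\rho_1,\rho_2,\dots,\rho_N)$ with $\int\cost\de\nu<\kappa$ satisfies
\[
\E(\nu)\ge\E(\mu)+\frac\kappa{\log^2(1/\delta)}.
\]
\item For every $\gamma>2$, the same statement holds with $\log^\gamma$ in place of $\log^2$ and with a plan $\mu$ which does not depend on $\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to achieve $d^{1,p}(\tilde\rho_1,\rho_1)\le C\delta$. Write $x_1=(t,x')$, and let $\phi(t)=\min\{1,(2-|t|)_+\}$. Let $w\ge1$ be a function on $(0,2)$ with $\|w\|_p\le C$, to be chosen later. Set
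\[
a_0(t)=\phi(t)\int_0^{|t|}w,\qquad a=\frac{a_0}{\|a_0\|_p},\qquad\tilde a=\frac{a_0+\delta\phi}{\|a_0+\delta\phi\|_p}.
\]
The denominators lie between two positive constants. Hence $\|a\|_{W^{1,p}}\le C$ and $\|\tilde a-a\|_{W^{1,p}}\le C\delta$. Moreover $\tilde a\ge c$ for $\frac12\le|t|\le1$, and $\int_{-1}^1|\tilde a'|/\tilde a\le C\Lambda$, since $\tilde a$ is even and increases on $[0,1]$ from $\tilde a(0)\ge c\delta$.

Fix $\zeta\in\prob^{1,p}(\R^{d-1})$, to be omitted if $d=1$, and $\sigma_\pm\in\prob^{1,p}(\R^d)$ supported in $\{\pm x^1\ge1\}$. Define
\[
\mu(X)=a(t)^p\zeta(x')\,\sigma_{\operatorname{sign}t}(x_2)\prod_{j\ge3}\sigma_+(x_j),\qquad\tilde\rho_1=\tilde a^p\otimes\zeta.
\]
Since $a(0)=0$, the plan $\mu$ is regular. It satisfies $\rho_2=\frac12(\sigma_++\sigma_-)$, $\int\cost\de\mu=0$ and
\[
\E(\mu)=\int|a'|^p+\E(\zeta)+\sum_{j\ge2}\E(\rho_j)\le M.
\]

Let $\nu$ be regular with the perturbed marginals. Let $v_\pm(t)^p$ be the marginal in $t$ of the restriction of $\nu$ to $\{\pm x_2^1>0\}$. Then $v_+^p+v_-^p=\tilde a^p$, and by Lemma \ref{l:basic}(i)
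\[
\E(\nu)\ge\int\big(|v_+'|^p+|v_-'|^p\big)+\E(\zeta)+\sum_{j\ge2}\E(\rho_j).
\]
Suppose that $P=v_+^p/\tilde a^p$ has oscillation less than $\frac12$ on $[-1,1]$. Then $P\ge\frac14$ on the whole interval, or $P\le\frac34$ on the whole interval. In both cases $\int\cost\de\nu\ge\frac18\int_{1/2}^1\tilde a^p\ge\kappa$ for a suitable $\kappa>0$. Therefore, if $\int\cost\de\nu<\kappa$, Lemma \ref{l:neck} applies to $\tilde a$ and gives
\begin{equation}\label{gap}
\E(\nu)\ge\E(\mu)+c\,\frac\lambda\Lambda-C\delta,\qquad\lambda=\inf_{0<t<1}\Big(\delta+\int_0^tw\Big)w(t)^{p-1}.
\end{equation}

Let $p'=p/(p-1)$. For (i) choose $w(t)=1+\big(\Lambda(t+\delta^{p'})\big)^{-1/p}$, whose $L^p$ norm is bounded uniformly in $\delta$. Then
\[
\delta+\int_0^tw\ge\Lambda^{-1/p}(t+\delta^{p'})^{1/p'},\qquad w(t)^{p-1}\ge\Lambda^{-1/p'}(t+\delta^{p'})^{-1/p'}.
\]
So $\lambda\ge1/\Lambda$, and \eqref{gap} proves (i).

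For (ii) choose $w(t)=1+\big(t\log^{\gamma-1}(4/t)\big)^{-1/p}$. It does not depend on $\delta$, and it is in $L^p(0,2)$ because $\gamma>2$. For $\delta^{2p'}\le t<1$ we have
\[
w(t)^{p-1}\int_{t/2}^tw\ge c\log^{1-\gamma}(4/t)\ge c\Lambda^{1-\gamma}.
\]
For $t<\delta^{2p'}$ we have $\delta w(t)^{p-1}\ge t^{-1/(2p')}\log^{(1-\gamma)/p'}(4/t)\ge c$. So $\lambda\ge c\Lambda^{1-\gamma}$, and \eqref{gap} proves (ii).
\end{proof}

Finally we return to smoothing operators. The next result shows that a uniform control of the energy and a H\"older form of \cite[Theorem 5.1]{B} cannot hold together with polynomial constants, for any marginal-preserving construction.

\begin{corollary}\label{c:smoothing}
Let $p>1$ and $0<\alpha\le1$, and let $M$ be as in Theorem \ref{t:neck}(i). Let $T$ send every regular plan to a regular plan with the same marginals. Suppose that, for all regular plans $\mu,\nu$ of energy at most $M+1$, with marginals $\mu_j,\nu_j$,
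\begin{gather*}
\E(T\mu)\le\E(\mu)+\eps,\qquad\int\cost\de(T\mu)\le\int\cost\de\mu+\eps,\\
d^{1,p}(T\mu,T\nu)\le L\Big(\|\mu-\nu\|_1+\sum_jd^{1,p}(\mu_j,\nu_j)\Big)^\alpha.
\end{gather*}
If $0<\eps\le\eps_0(p,d,N,\alpha)$, then $L\ge\exp(c\alpha/\sqrt\eps)$, where $c=c(p,d,N)>0$.
\end{corollary}

\begin{proof}
Choose $\delta$ so that $\kappa\Lambda^{-2}=2\eps$. Take $\mu$ and $\tilde\rho_1$ from Theorem \ref{t:neck}(i), and let $\nu\in\Pi(\tilde\rho_1,\rho_2,\dots,\rho_N)$ be given by Theorem \ref{t:energy}. For small $\eps$ we have $\E(\nu)\le M+1$. Theorem \ref{t:neck}, applied to $T\nu$, shows that
\[
\int\cost\de(T\nu)-\int\cost\de(T\mu)\ge\kappa-\eps\ge\eps\qquad\text{or}\qquad\E(T\nu)-\E(T\mu)\ge\eps.
\]
Both functionals are Lipschitz for $d^{1,p}$ on the unit ball around $T\mu$, with a constant depending only on $M$ and $p$. Hence
\[
c\eps\le d^{1,p}(T\mu,T\nu)\le CL\delta^{\alpha/8}=CL\exp\Big(-\frac\alpha8\sqrt{\frac{\kappa}{2\eps}}\Big),
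\]
which gives the claim for small $\eps$.
\end{proof}

\end{document}
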